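# An entropy threshold for hidden state inference in chaotic random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of hidden trajectories in a nonlinear network of which a fraction $\alpha$ is observed. The dynamics runs in discrete time, with known independent Gaussian couplings, a smooth centred activation and noise of amplitude $\sigma$. The network size tends to infinity before the observation time. In the chaotic phase at weak noise, we prove that the optimal error jumps at $\alpha\sim h/\ln(1/\sigma)$, where $h$ is the mean-field Kolmogorov–Sinai entropy per node. Below this threshold the observations are asymptotically useless. A fixed factor above it the error is of order $\sigma^2/\alpha$. If the initial state is given, message passing attains this order, and we find the exponent of the optimal real-time error. At the onset of chaos we derive a master curve that contains the one known for linear dynamics. For the tanh network it becomes discontinuous beyond a critical nonlinearity.

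*Keywords: Inference, Mean Field, Chaos, Critical Scaling, Message Passing*

## 1. Introduction

How much of a large network must be recorded in order to reconstruct the rest? Bravi and Sollich [1], building on [2], answered this for linear Langevin dynamics with random couplings. They found that the inference error is singular when few nodes are observed and the hidden system is close to instability, and they computed the scaling functions. They set aside the unstable side, where linear trajectories diverge. They also noted that the kinetic Ising model [3] shows no such singularity, and asked what role nonlinearity plays in the difference.

With a saturating nonlinearity the unstable side becomes the chaotic phase of a recurrent network [4, 5]. This paper shows that inference there has a discontinuous transition, located where the information carried by the observed nodes equals the entropy produced by the dynamics. It also shows how this transition grows out of the critical point of [1].

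The link between entropy and state estimation is not new. It appears in bounds on the bit rate needed to synchronize with, or track, a chaotic system through an encoder [6, 7], and in the threshold effect for scalar chaotic maps [8]. The closest precedents are the transitions found for a particle monitored on a branching tree, a minimal model of chaos [9, 10]. Here there is no encoder, the data are raw trajectories of a vanishing fraction of the nodes, and the number of unstable directions is extensive. We know of no earlier proof of an entropy threshold in such a setting, nor of its attainment by an efficient algorithm.

Section 2 defines the model and gives a variational formula for the thermodynamic limit, which is our main tool. Section 3 states the results: the threshold (section 3.2), its efficient attainment and the real-time error (section 3.3), and the master curves at the onset of chaos (section 3.4). The formula is proved in appendix A and the three theorems in appendix B.

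## 2. Nonlinear dynamics with hidden nodes

### 2.1. Set up

Consider $N$ nodes evolving for $0\le t<T$ according to
$$x(t+1)=Js(t)+\sigma\xi(t+1),\qquad s_i(t)=\phi(x_i(t)).\tag{2.1}$$
The $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables, fixed in time. The entries of $x(0)$ and $\xi(t)$ are independent standard Gaussians. With $Z$ a standard Gaussian, we assume throughout that
$$\phi\in C^2,\quad|\phi'|,|\phi''|\le L,\quad\mathbb E\phi(Z)=0,\quad\rho:=\mathbb E\phi(Z)^2=1-\sigma^2\in(0,1).\tag{2.2}$$
In every limit below, $L$ stays fixed.

The last condition sets the stationary variance to one. For example, take the standard network
$$X(t+1)=gJ\tanh X(t)+\varsigma\,\xi(t+1),\tag{2.3}$$
started with the variance $\Delta>0$ that solves $\Delta=g^2\mathbb E\tanh^2(\sqrt\Delta Z)+\varsigma^2$. It has the form (2.1) with $\phi(x)=g\tanh(\sqrt\Delta x)/\sqrt\Delta$ and $\sigma^2=\varsigma^2/\Delta$.

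The first $N^{\rm s}=\lfloor\alpha N\rfloor$ nodes, with states $x^{\rm s}(t)$, are observed. Let $\mathcal F_t$ be generated by $J$ and $x^{\rm s}(0),\dots,x^{\rm s}(t)$. We also allow the variant in which $\mathcal F_t$ contains all of $x(0)$. Unless stated otherwise, results hold for both variants.

The inference error and the rate at which the observations deliver information are
$$\mathcal E_{N,T}=\frac1{NT}\sum_{t<T}\mathbb E\big|s(t)-\mathbb E[s(t)|\mathcal F_T]\big|^2,\qquad
\mathcal I_{N,T}=\frac1{NT}\sum_{t<T}I\big(x(t);x^{\rm s}(t+1)\,\big|\,\mathcal F_t\big).$$
The real-time error $\mathcal E^{\rm rt}_{N,T}$ is defined with $\mathcal F_t$ in place of $\mathcal F_T$. We drop the subscripts to denote the limit $N\to\infty$ followed by $T\to\infty$. Statements about $\mathcal E$ and $\mathcal E^{\rm rt}$ apply to both the lower and the upper limits. The trivial estimate $0$ has error $\rho$.

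### 2.2. Thermodynamic limit

For $v\in[0,\rho]$ we always write $P=\sigma^2+v$. Consider the single-node problem
$$x=\mu+\sqrt P\,z,\qquad b=r\phi(x)+\sqrt r\,z',\tag{2.4}$$
where $\mu\sim\mathcal N(0,1-P)$ and $z,z'$ are standard Gaussians, all independent. The field $\mu$ represents information from the past and $b$ information from the future. Put $i(P,r)=I(x;b|\mu)$ and
$$k(v,r)=\frac\alpha2\ln\frac P{\sigma^2}+(1-\alpha)\,i(P,r),\qquad
\mathcal L(v)=\max_{0\le r\le3/\sigma^2}\Big[k(v,r)-\frac{rv}2\Big].\tag{2.5}$$

**Proposition 1.** *Assume (2.2) and $0<\alpha<1$. Then $\mathcal I=\min_{[0,\rho]}\mathcal L$, and $\mathcal E$ lies between the smallest and the largest minimizer of $\mathcal L$.*

### 2.3. Comparison with known results

If $J$ were redrawn at each step, (2.1) would be a multi-layer generalized linear model. The functional (2.5) is the stationary form of the potential proposed for such models by Manoel *et al* [11]. Chen and Xia [12] proved the multi-layer formula, with observations at the last layer, by an induction that relies on independent layers. In (2.1) the same matrix acts at all times, so the order parameters are two-time matrices. Appendix A reduces them to scalars by conditioning in temporal order. For linear $\phi$, section 3.4 recovers the zero-frequency master curve of [1].

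## 3. Critical regions

We consider two regions with $\alpha\to0$ and $\sigma\to0$. In the first, $\phi$ stays nonlinear. In the second, it becomes linear as the noise vanishes.

### 3.1. Entropy and unstable directions

Let $\phi$ converge pointwise, as $\sigma\to0$, to a function $\phi_0$ that is not linear. We call this the *chaotic limit*. It covers (2.3) at any fixed $g>1$ as $\varsigma\to0$. By (2.2) the derivatives converge too, and the equality case of the Gaussian Poincaré inequality gives $\mathbb E\phi_0'(Z)^2>1$. Define
$$A_0(u)=\mathbb E\ln\big(1+u\,\phi_0'(Z)^2\big),\qquad h=\frac12\max_{u\ge0}\,[A_0(u)-u]>0.\tag{3.1}$$
The maximizer $u_*\in(0,1)$ solves $A_0'(u_*)=1$.

The Jacobians of (2.1) are $J\,\mathrm{diag}\,\phi'(x(t))$. In the mean-field Lyapunov spectrum, which treats them as free random matrices [13–15], a fraction $uA_0'(u)$ of the exponents exceeds $\frac12\ln A_0'(u)$. Thus $u_*$ is the fraction of unstable directions. Integration by parts gives
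$$\int_0^{u_*}\tfrac12\ln A_0'(u)\;d\big(uA_0'(u)\big)=h,$$
so $h$ is the sum of the positive exponents per node. This is the sense in which we call it the Kolmogorov–Sinai entropy. The proofs use only (3.1), and we make no claim about the ergodic theory of finite networks.

### 3.2. Inference error in the chaotic limit

**Theorem 1.** *Assume (2.2), and let $\sigma\to0$ in the chaotic limit.*

*(i) If $\alpha\ln(1/\sigma)\to\kappa\in(0,\infty)$, then $\mathcal I\to\min(\kappa,h)$ and*
$$\mathcal E\to1\quad\text{if }\kappa<h,\qquad\qquad\mathcal E=(1+o(1))\,\frac{u_*\sigma^2}{\alpha}\quad\text{if }\kappa>h.$$

*(ii) There are $\alpha_c(\sigma)\sim h/\ln(1/\sigma)$ and $\varepsilon_\sigma\to0$ such that, for each sufficiently small $\sigma$, we have $\mathcal E\ge1-\varepsilon_\sigma$ for all $\alpha<\alpha_c(\sigma)$ and $\mathcal E\le\varepsilon_\sigma$ for all $\alpha>\alpha_c(\sigma)$.*

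An observed node can deliver at most $\ln(1/\sigma)$ nats per step, so $\kappa$ is the capacity of the observations. The network uses all of this capacity until it matches the entropy production. Before that point the data do not reduce the error at leading order. Afterwards, the error is the noise variance times the number of unstable directions per observed node.

Part (ii) says that the jump is a true discontinuity at fixed small noise. In the terminology of [16], the transition is all-or-nothing.

### 3.3. Efficient inference and real-time error

**Theorem 2.** *In the setting of Theorem 1(i), let $\kappa>h$ and suppose that $x(0)$ is given.*

*(i) There is a constant $C$ with the following property. For each sufficiently small $\sigma$ and each $T$, the iteration (B.7) yields estimates $\hat s(t)$ with*
$$\lim_{N\to\infty}\frac1N\mathbb E|\hat s(t)-s(t)|^2\le\frac{C\sigma^2}\alpha\qquad\text{for all }t\le T-C/\alpha.$$
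*The number of multiplications by $J$ and $J^{\mathsf T}$ that it needs does not depend on $N$.*

*(ii) The optimal real-time error is $\mathcal E^{\rm rt}=\sigma^{2(1-h/\kappa)+o(1)}$, and the same iteration attains this exponent.*

The real-time exponent vanishes continuously at the threshold. Waiting for $O(1/\alpha)$ further observations brings the error down to the order found in Theorem 1. The mechanism is that of threshold saturation in spatially coupled codes and compressed sensing [17, 18]. Here time provides the coupling and the initial state provides the seed.

### 3.4. Master curves at the onset of chaos

Let $f(c)=\mathbb E\phi(Z)\phi(Z')=\sum_{j\ge1}a_jc^j$ for standard Gaussians $Z,Z'$ with correlation $c$. The Hermite weights $a_j\ge0$ sum to $1-\sigma^2$, so that
$$\frac{c-f(c)}{\sigma^2(1-c)}=\frac c{1-c}+\sum_{j\ge2}\frac{a_j}{\sigma^2}\,(c+\dots+c^{j-1}).\tag{3.2}$$

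**Theorem 3.** *Assume (2.2). Let $\sigma\to0$ and $\alpha/\sigma^4\to\bar\alpha\in(0,\infty)$, and suppose that (3.2) has a finite limit $U(c)$ for each $c\in[0,1)$.*

*(i) Every limit point of $\mathcal E$ lies between the smallest and the largest minimizer, over $m\in(0,1]$, of*
$$\frac{\bar\alpha}2\ln m+\frac14U(1-m)^2.\tag{3.3}$$

*(ii) For the network (2.3), let $g\downarrow1$ with $2(g-1)^3/(3\varsigma^2)\to\nu\in(0,\infty)$. Then $\sigma^4\asymp(g-1)^4$, part (i) applies, and the minimizers satisfy*
$$\bar\alpha=\frac{(1-m)\,[1+\nu m(2-m)]\,[1+\nu m^2(3-2m)]}{m^2}.\tag{3.4}$$
*There is a critical value $\nu_c\in[1,40)$. For $\nu\le\nu_c$, the error converges to the unique solution of (3.4), which is continuous in $\bar\alpha$. For $\nu>\nu_c$ and $g$ close enough to $1$, the error has a jump at some $\alpha\asymp(g-1)^4$, of size bounded away from zero.*

Numerically, $\nu_c\approx33$.

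For linear dynamics, $\phi(x)=\gamma x$, we have $U(c)=c/(1-c)$, and (3.3) gives
$$\bar\alpha m^2+m-1=0,\qquad\bar\alpha\simeq\frac{\alpha}{4(1-\gamma)^2}.$$
This is the zero-frequency master curve of [1] for uncorrelated couplings, with the same scaling variable. By (3.2), that curve persists whenever the nonlinear weight $\sum_{j\ge2}a_j$ is $o(\sigma^2)$.

## 4. Conclusion

For the networks (2.1), nonlinearity changes the nature of the singularity found in [1]. The linear critical curve holds while the nonlinear weight is small compared with the noise variance. It is deformed when the two are comparable, and for the tanh network it breaks into a jump beyond $\nu_c$. In the chaotic limit the jump is total and the entropy fixes its position.

For experimental design, this means that the observed fraction needed is $h/\ln(1/\sigma)$. At weak noise this is far smaller than the fraction $u_*$ of unstable directions.

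The proofs use discrete time and independent $J_{ij},J_{ji}$, and they send $N$ to infinity first. Continuous-time dynamics and partially symmetric couplings are not covered. Theorem 1 does not require the initial state, but the algorithm does. Whether the threshold can be reached efficiently without it is not decided here.

## Appendix A. Thermodynamic limit

The upper bound below uses adaptive interpolation [19] along order-preserving paths [20]. The lower bound uses a maximum principle from the Hamilton–Jacobi approach [21, 12]. Until section A.6, $T$, $\sigma$ and $\phi$ are fixed and constants may depend on them. A dot between matrices denotes the entrywise inner product.

### A.1. Cited results

**Gaussian channels** [22, 23]. Let $s$ have finite moments and let $z$ be independent standard Gaussian noise. Then $I(s;y^{1/2}s+z)$ is concave in the matrix $y\succeq0$, and its gradient is half the mean posterior covariance. In the scalar case the minimum mean-square error has first derivative $-\mathbb EM_2^2$ and second derivative $\mathbb E(2M_2^3-M_3^2)$ in $y$, where $M_j$ are the central posterior moments.

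**Master theorem** [24, Theorem 2.10]. Start from finitely many vectors, independent of $J$, whose coordinates are independent copies of a Gaussian vector. Form finitely many more by polynomially bounded coordinatewise maps and by products with $J$ or $J^{\mathsf T}$. Then coordinate averages of polynomially bounded functions converge almost surely to expectations of scalar variables, constructed as follows. A product $Jp$ is represented by
$$\widehat{Jp}+\sum_qq\;\mathbb E\big[\partial p/\partial\widehat{J^{\mathsf T}q}\big],$$
summed over earlier products $J^{\mathsf T}q$, and symmetrically for $J^{\mathsf T}$. The hatted variables are centred and jointly Gaussian, with $\mathbb E\,\widehat{Jp}\,\widehat{Jp'}=\mathbb Epp'$ and likewise for $J^{\mathsf T}$. The two hatted families and the initial variables are mutually independent.

### A.2. Interpolating dynamics

Let $S$ and $X_+$ be the $N\times T$ matrices with columns $s(t)$ and $x(t+1)$, for $0\le t<T$. Take $\tau\in[0,1]$ and $T\times T$ matrices $0\preceq a\preceq(1-\tau)\rho I$ and $0\preceq y\preceq4\sigma^{-4}I$. Replace (2.1) by
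$$X_+=\sqrt\tau JS+\Omega+\Xi,\qquad W=Sy^{1/2}+Z'.$$
The rows of $\Omega$, $\Xi$ and $Z'$ are independent centred Gaussians, with covariances $a$, $\Sigma=(1-\tau\rho)I-a\succeq\sigma^2I$ and $I$ respectively. The matrices $\Omega$ and $W$ are added to the data.

By the master theorem and induction on $t$, the limiting single-node trajectory has independent standard Gaussian entries. Hence $G=S^{\mathsf T}S/N\to\rho I$. The norm of $S/\sqrt N$, and its Lipschitz constant in $(\sqrt\tau,a^{1/2},\Sigma^{1/2})$, are bounded by polynomials in $\|J\|$ and the normalized norms of the Gaussian inputs. The convergence therefore holds in every $L^q$, uniformly in the parameters.

Let $p$ be the density of $(x^{\rm s}(1),\dots,x^{\rm s}(T),W)$ given $J$, $\Omega$ and the known initial values. Set
$$F_N(\tau,a,y)=-\frac1N\mathbb E\ln p-\frac{TN^{\rm s}}{2N}\ln(2\pi e\sigma^2)-\frac T2\ln(2\pi e).$$
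Then $F_N(1,0,0)=T\mathcal I_{N,T}$. At $\tau=0$ the nodes decouple, and $F_N$ converges uniformly to
$$F_0(\Sigma,y)=\frac\alpha2\ln\det(\Sigma/\sigma^2)+(1-\alpha)\,I(x_i;W_i|\Omega_i).\tag{A.1}$$
Here $i$ is a hidden node, and we also condition on $x_i(0)$ if it is given.

Denote posterior means by bars, and put
$$\Gamma=\Xi\Sigma^{-1},\qquad V=\frac1N\mathbb E(S-\bar S)^{\mathsf T}(S-\bar S),\qquad B=\frac1N\mathbb E\,\bar\Gamma^{\mathsf T}\bar\Gamma.$$
Raising $y$ amounts to adding an independent observation. So $V$ decreases and $B$ increases with $y$ in the matrix order. Also $0\preceq B\preceq\sigma^{-2}I$.

**Lemma A.1.** *Let $\delta=N^{-1/4}$ and $\chi=\operatorname{tr}[V(y)-V(y+\delta I)]$. Then*
$$\nabla_yF_N=\tfrac12V,\qquad\nabla_aF_N=-\tfrac12B,\qquad\partial_\tau F_N=-\tfrac12(\rho I-V)\cdot B+\mathrm{err}.$$
*The term $\mathrm{err}$ is bounded, and tends to zero uniformly as $N\to\infty$ and $\chi\to0$.*

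*Proof.* The first identity is the Gaussian channel formula. The rest takes three steps.

*Step 1: $\operatorname{Var}(\ln p)=O(N)$.* The density $p$ is an integral over hidden trajectories of the Gaussian densities of $X_+-J_\tau S-\Omega$ and $W-Sy^{1/2}$, where $J_\tau=\sqrt\tau J$. Hence
$$\nabla_{J_\tau}\ln p=\overline{\Gamma S^{\mathsf T}},\qquad\nabla_\Omega\ln p=\bar\Gamma.$$
The gradients in $W$ and in the known states are posterior means of sums of entries of $\Gamma$, $Z'$, $J_\tau^{\mathsf T}\Gamma$ and $Z'y^{1/2}$, with bounded coefficients. So the gradient of $\ln p$ in $\sqrt NJ$ and all its other arguments is $O(\sqrt N)$ in $L^4$.

These arguments are functions of the underlying standard Gaussians. By the recursion, their Jacobian has operator norm bounded in $L^4$. The Gaussian Poincaré inequality gives the claim.

*Step 2: derivatives.* Vary $(\tau,a)$, so that $d\Sigma=-\rho\,d\tau\,I-da$. The heat equation for the laws of $J_\tau$ and $\Omega$ shows that the differential of $\mathbb E\int p\ln p$ is $\mathbb E\int\mathcal A(p\ln p)$, where
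$$\mathcal A=\frac{d\tau}{2N}\Delta_{J_\tau}+\frac12\sum_ida\cdot\nabla^2_{\Omega_i}+d\Sigma\cdot\nabla_\Sigma.$$
The chain rule gives
$$-N\,dF_N=\frac{d\tau}{2N}\mathbb E\big|\overline{\Gamma S^{\mathsf T}}\big|^2+\frac N2\,da\cdot B+\mathbb E\int(\mathcal Ap)(1+\ln p).$$
Since $\int p=1$, we have $\int\mathcal Ap=0$, so $1+\ln p$ can be replaced by $\ln p-\mathbb E\ln p$. The operator $\mathcal A$ multiplies the integrand defining $p$ by
$$\tfrac12\,d\tau\,(G-\rho I)\cdot(\Gamma^{\mathsf T}\Gamma-N\Sigma^{-1}).$$
This proves the formula for $\nabla_aF_N$. The two brackets are $o(1)$ and $O(\sqrt N)$ in $L^4$, so step 1 makes the last term $o(N)\,d\tau$. Writing primes for a posterior sample, we obtain
$$\partial_\tau F_N=-\frac1{2N^2}\mathbb E\big[(S^{\mathsf T}S')\cdot(\Gamma^{\mathsf T}\Gamma')\big]+o(1).$$
All normalized moments are bounded, and $\mathbb E\Gamma^{\mathsf T}\Gamma'/N=B$. It remains to show that $S^{\mathsf T}S'/N-(\rho I-V)\to0$ in probability.

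*Step 3: concentration.* Let $\mathsf C$ be the $NT\times NT$ posterior covariance of $S$. Given an extra observation of strength $\delta$, the best linear update lowers the squared error by
$$\operatorname{tr}\big[\delta\mathsf C^2(1+\delta\mathsf C)^{-1}\big]\ge\|\mathsf C\|-1/\delta.$$
Thus $\mathbb E\|\mathsf C\|\le N\chi+1/\delta$. Each entry of $S^{\mathsf T}S'-\bar S^{\mathsf T}\bar S$ has conditional second moment at most $2\|\mathsf C\|\,\overline{|S|^2}$, and so is $o(N)$ in probability.

Next fix a unit vector $e\in\mathbb R^T$, and observe $Se$ in white noise for an auxiliary time $\theta\in[0,\delta]$. Let $m_\theta$ be its posterior mean, so that $\mathbb E|m_\theta-m_0|^2\le N\chi$. By Girsanov's theorem, the conditional log-likelihood ratio of this observation against pure noise is
$$\frac12\int_0^\delta|m_\theta|^2d\theta+\int_0^\delta m_\theta\cdot d\mathsf w_\theta,$$
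where $\mathsf w$ is the innovation Brownian motion.

The same quantity is a difference of two log-densities of the type in step 1, minus the Gaussian log-density of the terminal observation. Its variance is therefore $O(N)$. The stochastic integral has variance $O(N\delta)$. Dividing by $N\delta$ shows that $|\bar Se|^2/N$ is within $O(\sqrt\chi+N^{-1/4})$ of its mean in $L^1$. By polarization, $\bar S^{\mathsf T}\bar S/N$ concentrates at its mean, which is $\rho I-V+o(1)$. ∎

### A.3. The scalar chain

Let $\mathsf m_\phi$ and $\mathsf m_x$ be the minimum mean-square errors of $\phi(x)$ and $x$ given $(\mu,b)$ in (2.4). The single-node case of the first two identities in Lemma A.1 reads
$$2\partial_rk=\mathsf V(v,r):=(1-\alpha)\mathsf m_\phi\in[0,\rho],\qquad
2\partial_vk=\mathsf B(v,r):=\frac1P-(1-\alpha)\frac{\mathsf m_x}{P^2}\in\Big[\frac\alpha P,\frac1P\Big].\tag{A.2}$$
By data processing, $\mathsf V$ increases with $v$ and decreases with $r$, while $\mathsf B$ increases with $r$.

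Moreover, $\mathsf B$ is the mean Fisher information about $\mu$ in the observation, which is $x$ with probability $\alpha$ and $b$ otherwise. Increasing $P$ convolves the likelihood in $\mu$, and so replaces the score by a conditional expectation of it. Hence $\mathsf B$ decreases with $v$. Thus $k$ is concave in each variable and has increasing differences.

Put $k_0(r)=0$ if $x(0)$ is given, and $k_0(r)=(1-\alpha)i(1,r)$ otherwise. With maxima over $0\le r\le3/\sigma^2$, define
$$\ell(v,v')=\max_r\,[k(v,r)-rv'/2],\qquad\ell_0(v')=\max_r\,[k_0(r)-rv'/2],$$
$$F^*(\lambda)=\min_{v\in[0,\rho]^T}\Big[\ell_0(v_0)+\sum_{t=1}^{T-1}\ell(v_{t-1},v_t)+k(v_{T-1},0)+\frac\lambda2\sum_{t<T}v_t\Big].\tag{A.3}$$
The next two sections prove that
$$F_N(1,0,\lambda I)\to F^*(\lambda)\qquad(0\le\lambda\le1).\tag{A.4}$$

### A.4. Upper bound

Fix $v\in[0,\rho]^T$ and let $D=\mathrm{diag}(v)$. For small $\varepsilon>0$, follow the path
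$$a(\tau)=(1-\tau)(\rho I-D),\qquad y^\varepsilon(\tau)=(\lambda+\varepsilon)I+\int_\tau^1B\big(\tau',a(\tau'),y^\varepsilon(\tau')\big)\,d\tau'.$$
At fixed $N$, $B$ is smooth in $y\succ0$, so Picard iteration solves this equation. Since $B$ increases with $y$, the iteration also gives $y^{\varepsilon+\delta}\succeq y^\varepsilon+\delta I$. Therefore
$$\chi\le\operatorname{tr}V(y^\varepsilon)-\operatorname{tr}V(y^{\varepsilon+\delta}).$$
The integral of the right side over $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$ telescopes to $O(\delta)$. So the average of $|\mathrm{err}|$ over $\tau$ and $\varepsilon$ tends to zero.

Along the path, Lemma A.1 gives $dF_N/d\tau=-\frac12D\cdot B+\mathrm{err}$. Put $r_t=y^\varepsilon(0)_{tt}\le3/\sigma^2$. For a suitable $\varepsilon=\varepsilon_N$ in the above interval,
$$F_N(1,0,(\lambda+\varepsilon)I)=F_0\big(\sigma^2I+D,y^\varepsilon(0)\big)-\frac12\sum_t(r_t-\lambda-\varepsilon)v_t+o(1).$$
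For diagonal $\Sigma$, the states $x_i(t)$ in (A.1) are conditionally independent. The information is then at most the sum, over $t$, of the information about $x_i(t)$ given all other times. Thus
$$F_0\le k_0(r_0)+\sum_{t=1}^{T-1}k(v_{t-1},r_t)+k(v_{T-1},0).$$
Maximize over each $r_t$, let $\varepsilon_0\to0$, and minimize over $v$. This gives the upper bound in (A.4).

### A.5. Lower bound

**Backward recursion.** Define $\Psi_{T-1}=k(\cdot,0)$ and
$$\Psi_{t-1}(v)=\min_{v'}\,[\ell(v,v')+\lambda v'/2+\Psi_t(v')],\qquad\Psi_t^*(r)=\max_v\,[\Psi_t(v)-rv/2].$$
We claim that each $\Psi_t$ is concave with slopes in $[0,1/(2\sigma^2)]$. If this holds at $t$, then $\Psi_t(v')=\min_r[\Psi_t^*(r)+rv'/2]$, with $0\le r\le\sigma^{-2}$. Concavity of $k(v,\cdot)$ and (A.2) give $\min_{v'}[\ell(v,v')+r'v'/2]=k(v,r')$ for $0\le r'\le3/\sigma^2$. Exchanging the minima,
$$\Psi_{t-1}(v)=\min_{0\le r\le\sigma^{-2}}[k(v,\lambda+r)+\Psi_t^*(r)],\tag{A.5}$$
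which proves the claim at $t-1$. In the same way,
$$F^*(\lambda)=\min_{0\le r\le\sigma^{-2}}[k_0(\lambda+r)+\Psi_0^*(r)].\tag{A.6}$$

**From matrices to scalars.** For any matrix $0\preceq D\preceq\rho I$, let $\Lambda$ be lower triangular with unit diagonal and
$$\Lambda(\sigma^2I+D)\Lambda^{\mathsf T}=\mathrm{diag}(\sigma^2+d_t).$$
The pivot $\sigma^2+d_t$ is the least variance of coordinate $t$ minus a linear combination of earlier ones. So $d_t\in[0,\rho]$ is concave in $D$. Also $\|\Lambda\|\le1/\sigma$.

Choose $r_t\in[0,\sigma^{-2}]$ so that $r_t/2$ is a supergradient of $\Psi_t$ at $d_t$, and put $\mathsf R(D)=\Lambda^{\mathsf T}\mathrm{diag}(r_t)\Lambda$. Since $(\Lambda\Lambda^{\mathsf T})_{tt}\ge1$, we have $D\cdot\mathsf R(D)\le\sum_tr_td_t$.

We claim that, for any weighted average $\langle\cdot\rangle$ over finitely many such matrices,
$$F_0\big(\sigma^2I+\langle D\rangle,\ \lambda I+\langle\mathsf R(D)\rangle\big)\ge F^*(\lambda)+\tfrac12\langle D\cdot\mathsf R(D)\rangle.\tag{A.7}$$
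Let $\sigma^2+\tilde d_t$ be the pivots of $\sigma^2I+\langle D\rangle$, so that $\tilde d_t\ge\langle d_t\rangle$. By concavity in $y$, moving the average over $\mathsf R(D)$ outside $F_0$ can only lower it.

Now expand the information in (A.1) by the chain rule in temporal order. Given $\Omega_i$ and the earlier states, $x_i(t)$ is Gaussian with variance $\sigma^2+\tilde d_{t-1}$ and with a mean distributed as in (2.4). Because $\Lambda$ is triangular, the data then contain an observation of $\phi(x_i(t))$ of strength $\lambda+r_t$. The left side of (A.7) is therefore at least
$$\Big\langle k_0(\lambda+r_0)+\sum_{t=1}^{T-1}k(\tilde d_{t-1},\lambda+r_t)\Big\rangle+k(\tilde d_{T-1},0)\ \ge\ F^*(\lambda)+\sum_{t<T}\big[\Psi_t(\tilde d_t)-\langle\Psi_t^*(r_t)\rangle\big],$$
by (A.5) and (A.6). Finally, $\Psi_t(\tilde d_t)\ge\langle\Psi_t(d_t)\rangle=\langle\Psi_t^*(r_t)+r_td_t/2\rangle$. This proves (A.7).

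**Maximum principle.** Let $\mathcal K$ be the closed convex hull of the triples $(\rho I-D,\ \mathsf R(D),\ \frac12D\cdot\mathsf R(D))$. It is compact. For small $\varepsilon>0$, minimize
$$\Theta=F_N\big(\tau,a,y+(\lambda+\theta)I\big)-c+\frac T\varepsilon(\theta-\varepsilon)^2+\varepsilon\tau$$
over $\tau\in[0,1]$, $(a,y,c)\in(1-\tau)\mathcal K$ and $\theta\in[0,2\varepsilon]$.

For large $N$ we have $0\le\partial_\theta F_N\le T$, so a minimizer has $\theta\in[\varepsilon/2,\varepsilon]$. There the concave function $\theta\mapsto F_N$ is touched from below by a parabola. Comparing the two at $\theta+2\delta$ gives $\chi\le8T\delta/\varepsilon\to0$.

Suppose that the minimizer has $\tau>0$. Since $V\preceq(\rho+o(1))I$, we can choose an admissible $D=V+o(1)$. Decrease $\tau$ at unit rate, and add the triple of $D$ to $(a,y,c)$ at unit rate. This preserves the constraint. By Lemma A.1, $\Theta$ changes at rate
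$$\tfrac12(D-V)\cdot B+\tfrac12(V-D)\cdot\mathsf R(D)-\varepsilon+o(1)<0,$$
a contradiction for large $N$.

Hence $\tau=0$, and (A.7) gives $\min\Theta\ge F^*(\lambda)-o(1)$. On the other hand, $\min\Theta\le F_N(1,0,\lambda I)+(T+1)\varepsilon$. Letting $\varepsilon\to0$ completes the proof of (A.4).

### A.6. Inference error and long times

Write $e_M(\lambda)=\operatorname{tr}V(1,0,\lambda I)$ when $M$ nodes are observed. By concavity,
$$e_M(\lambda)\le\frac2\lambda\big[F_N(1,0,\lambda I)-F_N(1,0,0)\big]\le e_M(0).$$
By (A.4), the limit of the middle term is at least $\sum_tv_t$ for a minimizer of (A.3) at $\lambda$. It is at most $\sum_tv_t$ for a minimizer at $0$. Letting $\lambda\to0$ bounds $\liminf_NT\mathcal E_{N,T}$ below by $\sum_tv_t$ for some minimizer at $\lambda=0$.

For the opposite bound we must remove $W$. Let $M'=\lfloor(\alpha-\varepsilon)N\rfloor$, and reveal the trajectories of nodes $M'+1,\dots,N^{\rm s}$ one by one. The total information in $W$ is $O(\lambda N)$. By the chain rule there is an $M\in[M',N^{\rm s})$ such that, with $M$ nodes observed, $W$ carries information $O(\lambda/\varepsilon)$ about node $M+1$.

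The variables $s_i(t)^2$ are uniformly integrable, by the master theorem and exchangeability. Truncation and Pinsker's inequality then give $e_M(0)\le e_M(\lambda)+o_\lambda(1)$, uniformly in large $N$. Hence
$$e_{N^{\rm s}}(0)\le e_M(0)\le e_{M'}(\lambda)+o_\lambda(1).$$
Let $N\to\infty$, then $\lambda\to0$, then $\varepsilon\to0$. Limits of minimizers are minimizers, so $\limsup_NT\mathcal E_{N,T}\le\sum_tv_t$ for some minimizer of (A.3) at $\lambda=0$.

It remains to let $T\to\infty$. For $v_1\le v_2$ and $v_1'\le v_2'$,
$$\ell(v_1,v_1')+\ell(v_2,v_2')\le\ell(v_1,v_2')+\ell(v_2,v_1').\tag{A.8}$$
Indeed, let $r_1,r_2$ be the maximizers on the left. If $r_1\le r_2$, insert them in that order on the right. Otherwise insert them in the opposite order and use the increasing differences of $k$.

Repeated use of (A.8) gives $\sum_t\ell(v_t,v_{\pi(t)})\ge\sum_t\ell(v_t,v_t)$ for every permutation $\pi$. Take $\pi$ cyclic and note that $\ell(v,v)=\mathcal L(v)$. At $\lambda=0$, the bracket in (A.3) is then at least $\sum_t\mathcal L(v_t)-C$, with $C$ independent of $T$. Constant sequences give $F^*(0)\le T\min\mathcal L+C$.

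So $F^*(0)/T\to\min\mathcal L$. Moreover, all but $o(T)$ entries of a minimizing sequence lie in any given neighbourhood of the minimizers of $\mathcal L$. This proves Proposition 1. ∎

## Appendix B. Scaling analysis

### B.1. Single-node estimates

Write
$$\mathcal L(v)=\frac\alpha2\ln\frac P{\sigma^2}+R(v),\qquad R(v)=\max_{0\le r\le3/\sigma^2}\big[(1-\alpha)i(P,r)-rv/2\big]\ge0.\tag{B.1}$$
Since $2i\le\ln(1+r\rho)$, we have $R(\rho)=0$. Let $A(u)=\mathbb E\ln(1+u\phi'(Z)^2)$.

**Lemma B.1.** *Put $u=rP$ and $c=1-P$. With $C$ depending only on $L$:*

*(a) $|2i(P,r)-A(u)|\le Cu\sqrt P$.*

*(b) Always $\mathsf m_\phi\le PA'(0)$. For $u\le1$,*
$$\mathsf m_\phi/P\le A'(u)+C\sqrt P,\qquad\mathsf m_x/P\le1-uA'(u)+C\sqrt P.$$

*(c) $\mathsf m_\phi|_{r=0}=v+c-f(c)$, $\ |\partial_r\mathsf m_\phi|\le CP^2$ and $|\partial_r^2\mathsf m_\phi|\le C$.*

*Proof.* Condition on $\mu$ and put $d=\phi'(\mu)$. Then
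$$\tilde\phi:=\frac{\phi(x)-\phi(\mu)}{\sqrt P}=dz+O(\sqrt Pz^2),$$
and observing $b$ is equivalent to observing $\sqrt u\,\tilde\phi+z'$.

Take $\mathcal N(0,1+ud^2)$ as a reference law. The information is the mean relative entropy of the observation given $z$, minus the relative entropy of its marginal. The first is $\frac12\ln(1+ud^2)+O(u\sqrt P)$. By data processing, the second lies between $0$ and $\frac u2\mathbb E(\tilde\phi-dz)^2=O(uP)$. Replacing $d$ by $\phi'(x)$ costs $O(u\sqrt P)$, which proves (a).

The first bound in (b) is the Poincaré inequality given $\mu$. For the others, use the linear estimators that would be optimal if $\tilde\phi=dz$.

In (c), the value at $r=0$ is $\rho-f(c)$, and $v=\rho-c$. The derivative bounds follow from section A.1, Jensen's inequality and $|\phi(x)-\phi(\mu)|\le L\sqrt P|z|$. ∎

By (c), the $r$-derivative of the bracket in (B.1) is at least
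$$\tfrac12\big[c-f(c)-C\alpha P-CrP^2\big].\tag{B.2}$$

The next lemma will turn limiting jumps into true discontinuities.

**Lemma B.2.** *Let $v$ minimize $\mathcal L_\alpha$ and $v'$ minimize $\mathcal L_{\alpha'}$, where $\alpha<\alpha'$. If $r$ attains the maximum defining $\mathcal L_\alpha(v')$, then $P'\le(1+r)P$.*

*Proof.* By (B.1) and minimality,
$$\frac12\ln\frac{P'}{\sigma^2}-i(P',r)\le\frac{\mathcal L_{\alpha'}(v')-\mathcal L_\alpha(v')}{\alpha'-\alpha}\le\frac{\mathcal L_{\alpha'}(v)-\mathcal L_\alpha(v)}{\alpha'-\alpha}\le\frac12\ln\frac P{\sigma^2}.$$
Now use $2i\le\ln(1+r)$. ∎

### B.2. Inference error in the chaotic limit

*Proof of Theorem 1.* For $\theta<1$, define
$$h_\sigma(\theta)=\tfrac12\max_{u\ge0}\,[(1-\alpha)A(u)-(1-\theta)u].$$
Its derivative is half the maximizer, and the maximizer tends to $u_*$ as $\sigma,\alpha,\theta\to0$. Let $u_\sigma\le1$ be the maximizer at $\theta=0$, and note that $h_\sigma(0)\to h$. Lemma B.1(a) gives
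$$h_\sigma(0)+\frac{u_\sigma\sigma^2}{2P}-C\sqrt P\ \le\ R(v)\ \le\ h_\sigma\Big(\frac{\sigma^2}P+C\sqrt P\Big),\tag{B.3}$$
the upper bound holding whenever the argument of $h_\sigma$ is below $1$.

We use two trial values. First, $\mathcal L(\rho)=\alpha\ln(1/\sigma)\to\kappa$. Second, at $P=u_\sigma\sigma^2/\alpha$ we have $\sqrt P=o(\alpha)$, so (B.3) gives
$$\min\mathcal L\le h_\sigma(0)+\frac\alpha2\Big[\ln\frac{u_\sigma}\alpha+1\Big]+o(\alpha).\tag{B.4}$$
The right side tends to $h$. Hence $\limsup\min\mathcal L\le\min(\kappa,h)$.

Now take minimizers $v$ that converge to some $v_0$ along a subsequence.

- If $v_0=0$, then $\liminf\mathcal L(v)\ge h$ by (B.3).
- If $v_0>0$, then $\mathcal L(v)=\kappa+R(v)+o(1)$.
- If $0<v_0<1$, then in addition $\liminf R(v)>0$ by (B.2), because $\phi_0$ is nonlinear and so has $f(c)<c$ on $(0,1)$. This contradicts the first trial value.

Hence $\mathcal I\to\min(\kappa,h)$. The only possible limits of minimizers are $1$, which requires $\kappa\le h$, and $0$, which requires $\kappa\ge h$.

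Let $\kappa>h$. Then (B.3) and (B.4) force $\alpha\ln(P/\sigma^2)\to0$ at a minimizer. So $P=\sigma^{2-o(1)}$ and $\sqrt P=o(\alpha)$. Write $P=q\,u_\sigma\sigma^2/\alpha$ and compare (B.3) with (B.4) again. This gives $\ln q+1/q\le1+o(1)$, so $q\to1$. Proposition 1 now yields (i).

For (ii), restrict to $h/2\le\alpha\ln(1/\sigma)\le2h$. The subsequence argument shows that, uniformly in this window, every minimizer is within some $\varepsilon_\sigma\to0$ of $0$ or of $1$.

If $v'\ge1/2$, a maximizer $r$ in (B.1) satisfies $rv'\le\ln(1+r)$, so $r\le3$. By Lemma B.2, a minimizer near $0$ therefore excludes minimizers near $1$ at all larger $\alpha$. Let $\alpha_c$ be the infimum of the values in the window that have a minimizer near $0$. By (i), $\alpha_c\ln(1/\sigma)\to h$. Proposition 1 gives the claim inside the window, and monotonicity of the error in $\alpha$ extends it outside. ∎

### B.3. Efficient inference and real-time error

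*Proof of Theorem 2.*

**Lower bound.** Bound the conditional entropy of $x^{\rm s}(t+1)$ by that of an isotropic Gaussian with the same mean-square prediction error. We have $\|J\|\le3$ outside an event of exponentially small probability. Jensen's inequality over $t$ then gives
$$\mathcal I\le\frac\alpha2\ln\Big(1+\frac{9\,\mathcal E^{\rm rt}}{\alpha\sigma^2}\Big).\tag{B.5}$$
Since $\mathcal I\to h$, it follows that $\mathcal E^{\rm rt}\ge\sigma^{2(1-h/\kappa)+o(1)}$.

**The iteration.** We may assume that nodes are observed independently with probability $\alpha$. Indeed, replace $\alpha$ by $(1-\sigma)\alpha$, which does not change $\kappa$. With probability tending to one, such a sample is obtained by ignoring some observed nodes and relabelling.

We use the multi-layer message passing of [11] with the same matrix at every time. Start from $v_t^0=\rho$ and $r_t^0=0$, and define
$$v_0^{n+1}=0,\qquad v_t^{n+1}=\mathsf V(v_{t-1}^n,r_t^n),\qquad r_t^{n+1}=\mathsf B(v_t^n,r_{t+1}^n),\qquad r_T^{n+1}=0,\tag{B.6}$$
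for $1\le t\le T$ in the second equation and $1\le t<T$ in the third. Put $P_t^n=\sigma^2+v_{t-1}^n$.

All vectors start at zero. Let $[\,\cdot\,]_t^n$ denote the coordinatewise posterior mean in (2.4), with parameters $P_t^n,r_t^n$ and data $\mu^n(t),b^n(t)$. At observed nodes it returns the true value. Iterate
$$\begin{aligned}
\hat s^{n+1}(t)&=[\phi(x)]_t^n,&\mu^{n+1}(t+1)&=J\hat s^{n+1}(t)-v_t^{n+1}\hat g^n(t+1),\\
\hat g^{n+1}(t)&=\frac{[x]_t^n-\mu^n(t)}{P_t^n},\quad&b^{n+1}(t)&=J^{\mathsf T}\hat g^{n+1}(t+1)+r_t^{n+1}\hat s^n(t),
\end{aligned}\tag{B.7}$$
with $\hat s^{n+1}(0)=s(0)$ and $b^{n+1}(T)=0$. The posterior means grow at most linearly in $(\mu,b)$, so the master theorem applies.

We claim that the limiting law of $(x(t),\mu^n(t),b^n(t))$ is (2.4) with parameters $P_t^n,r_t^n$. This is clear for $n=0$. Assuming it at step $n$, differentiation of the posterior means gives
$$\mathbb E\,\partial_b\hat s=\mathsf V,\qquad\mathbb E\,\partial_\mu\hat g=-\mathsf B.$$
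Gaussian integration by parts gives, for the total derivative in the true state,
$$\mathbb E\,\partial_x\hat g=\mathbb E[\hat g\,(x-\mu)]/P=\mathbb E\hat g^2=\mathsf B.$$
The corrections in (B.7) thus cancel the terms of the master theorem that involve previous iterates.

What remains of $\mu^{n+1}(t+1)$ is Gaussian. Its variance and its covariance with $x(t+1)$ both equal $\mathbb E\hat s^2=\mathbb E\hat ss=\rho-v_t^{n+1}$. What remains of $b^{n+1}(t)$ is $r_t^{n+1}s(t)$ plus an independent Gaussian of variance $r_t^{n+1}$. This proves the claim.

So the error of $\hat s^n(t)$ converges to $v_t^n$. Projecting the output onto the ball of radius $2\sqrt N$ makes this hold in expectation too. By the monotonicity of $\mathsf V$ and $\mathsf B$, the $v^n$ decrease and the $r^n$ increase to a fixed point $(v,r)$ of (B.6). It remains to bound this fixed point.

**A barrier.** Fix $\varepsilon>0$ with $(1-2\varepsilon)\kappa>h$, and put
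$$\tilde\alpha=(1-2\varepsilon)\alpha,\qquad\beta(u)=(1-\alpha)A'(u)+\varepsilon\alpha,\qquad w(u)=u\beta(u).$$
Then $\beta$ is strictly decreasing and $w$ is strictly increasing. For small $\sigma$, the equation $\beta(u_1)=1$ has a solution $u_1\in(0,1)$, and $u_1\to u_*$.

For real $z$, define $u(z)\in[0,u_1]$ by $w(u(z))=\min\{\tilde\alpha\max(-z,0),\,u_1\}$. Set
$$P^+(z)=\frac{2\sigma^2}{\varepsilon\alpha}\prod_{j\ge1}\beta(u(z-j)),\qquad r^-(z)=\frac{u(z)}{P^+(z)}.$$
Both functions are continuous, and $r^-(z)=0$ for $z\ge0$. The function $P^+$ is nondecreasing and unbounded, and equals $2\sigma^2/(\varepsilon\alpha)$ for $z\le-1/\tilde\alpha$. Comparing a sum with an integral,
$$\sum_{j\ge1}\ln\beta(u(-j))\le\frac1{\tilde\alpha}\int_0^{u_1}\ln\beta\,dw=\frac1{\tilde\alpha}\int_0^{u_1}(\beta-1)\,du=\frac{2h+o(1)}{\tilde\alpha}.$$
Therefore
$$P^+(1)\le\sigma^{2-2h/((1-2\varepsilon)\kappa)+o(1)},\tag{B.8}$$
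and in particular $\sqrt{P^+(z)}=o(\alpha)$ for $z\le0$.

We claim that, for small $\sigma$, the conditions $P\le P^+(z)$ and $r\ge r^-(z)$ imply
$$\sigma^2+\mathsf V(v,r)<P^+(z+1),\qquad\mathsf B(v,r)>r^-(z-1).\tag{B.9}$$
For $z\le0$, monotonicity reduces this to $P=P^+(z)$ and $r=r^-(z)$. With $u=u(z)$, Lemma B.1(b) gives
$$\frac{\sigma^2+\mathsf V}{P^+(z)}\le\frac{\varepsilon\alpha}2+(1-\alpha)A'(u)+o(\alpha)<\beta(u)=\frac{P^+(z+1)}{P^+(z)},$$
$$P^+(z)\,\mathsf B\ge\alpha+(1-\alpha)uA'(u)-o(\alpha)>w(u)+\tilde\alpha\ge w(u(z-1))=P^+(z)\,r^-(z-1).$$
For $z>0$ we have $u=0$. The same two lines then hold without error terms, because $\mathsf V\le(1-\alpha)PA'(0)$ and $\mathsf B\ge\alpha/P$.

**Sliding the barrier.** Consider the shifts $z_0\le T$ for which the fixed point satisfies
$$P_t\le P^+(t-z_0),\qquad r_t\ge r^-(t-z_0)\qquad(1\le t\le T).$$
This set is closed and contains all sufficiently negative $z_0$. At any of its points, (B.9) and $P_1=\sigma^2$ make every inequality strict, except $r_T=0=r^-(T-z_0)$. That one holds for all $z_0\le T$. So the set is also open in $(-\infty,T]$, and it contains $T$.

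By (B.9), $v_t<P^+(t+1-T)$ for all $t\le T$. These strict inequalities already hold after finitely many iterations, whose number depends only on the scalar recursion (B.6). Taking $t+1-T\le-1/\tilde\alpha$ proves (i).

At $t=T$, (B.8) bounds the error by a quantity independent of $T$. Run the iteration with each time as the horizon, and note that $\varepsilon$ is arbitrary. Together with (B.5), this proves (ii). ∎

### B.4. Master curves at the onset of chaos

*Proof of Theorem 3.* The functions (3.2) are power series with nonnegative coefficients. They therefore converge locally uniformly on $[0,1)$, and $U$ is analytic with $U(c)\ge c/(1-c)$.

Taking $c=1/2$ shows that $\sum_{j\ge2}a_j=O(\sigma^2)$. So $\phi$ approaches $\pm x$ in $L^2$. Since $\operatorname{Var}(\phi(x)|\mu)\le L^2$, it follows that, uniformly in $P$,
$$\partial_r\mathsf m_\phi|_{r=0}=-\mathbb E\big[\operatorname{Var}(\phi(x)|\mu)^2\big]=-P^2+o(1).$$

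Fix $P_0>0$. By Lemma B.1(c), for $P\ge P_0$ the concave bracket in (B.1) has $r$-derivative
$$\tfrac12\big[\sigma^2PU(1-P)+o(\sigma^2)-r\,(P^2+o(1))+O(r^2)\big].$$
Its maximizer is thus $r=\sigma^2[U(1-P)/P+o(1)]$. Uniformly for $P\ge P_0$, we obtain
$$\frac{\mathcal L(v)-\alpha\ln(1/\sigma)}{\sigma^4}=\frac{\bar\alpha}2\ln P+\frac14U(1-P)^2+o(1).\tag{B.10}$$

For $P\le1/2$ and small $\sigma$, (B.2) is at least $\frac12[\sigma^2/4-CrP^2]$, because $c-f(c)\ge\sigma^2c$. Taking $C\ge1$ and $r=\sigma^2/(4CP^2)\le\sigma^{-2}$ gives $R(v)\ge\sigma^4/(64CP^2)$. If $P_0$ is small enough, the left side of (B.10) is therefore positive for $P<P_0$. It vanishes at $P=1$. So all minimizers have $P\ge P_0$, and (B.10) with Proposition 1 proves (i).

For the network (2.3), the variance equation reads $1=g^2(1-2\Delta+O(\Delta^2))+\varsigma^2/\Delta$. In the stated limit this gives $\Delta\sim g-1$ and $\sigma^2\sim2\Delta^2/(3\nu)$. Expanding the tanh gives $a_3\sim2\Delta^2/3$, while the higher weights sum to $O(\Delta^4)$. Hence
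$$U(c)=\frac c{1-c}+\nu c(1+c).$$
The derivative of (3.3) is $[\bar\alpha-\mathsf a_\nu(m)]/(2m)$, where $\mathsf a_\nu(m)=mU(1-m)U'(1-m)$ is the right side of (3.4). This function is positive on $(0,1)$, diverges at $0$ and vanishes at $1$. Its logarithmic derivative is
$$\frac{2\nu(1-m)}{1+\nu m(2-m)}+\frac{6\nu m(1-m)}{1+\nu m^2(3-2m)}-\frac1{1-m}-\frac2m.$$
This increases strictly with $\nu$. For $\nu\le1$ it is negative throughout, since the first two terms sum to at most $3.5$ and the last two to less than $-4$. It is positive at $\nu=40$, $m=1/5$. Let $\nu_c\in[1,40)$ be the largest $\nu$ for which it is nowhere positive.

For $\nu\le\nu_c$, the rational function $\mathsf a_\nu$ is strictly decreasing. So (3.4) has a unique solution, which is continuous in $\bar\alpha$.

For $\nu>\nu_c$, choose an interval $[m_1,m_2]$ on which $\mathsf a_\nu'>0$. Any critical point of (3.3) in it is a local maximum. All minimizers lie above this interval for small $\bar\alpha$ and below it for large $\bar\alpha$. Fix a compact range of $\bar\alpha$ that includes both cases.

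By (B.10), for small $\sigma$ no minimizer of $\mathcal L$ lies in $[m_1,m_2]$ anywhere in this range. Since the maximizing $r$ is $O(\sigma^2)$, Lemma B.2 shows that the minimizers cannot return from below the interval to above it as $\alpha$ grows. There is thus a single value of $\alpha$, of order $\sigma^4$, with $\mathcal E\ge m_2$ below it and $\mathcal E\le m_1$ above it. ∎
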